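# Spatial decay of perturbations in the wave equation with optimal point control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chain of transport equations with point controls is known to be domain-uniformly stabilizable exactly when the gaps between its control access points are bounded. We ask what happens if the chain carries signals in both directions, so that it becomes a string driven by point forces. The gaps are assumed to be bounded from above and below, and the cost penalizes the full state and the inputs. We show that no placement of the access points is domain-uniformly stabilizable. If only finitely many gap lengths occur, optimal solutions admit no uniform exponential decay estimate in space, however smooth the perturbations are. Nevertheless, an arbitrarily small displacement of the access points yields such an estimate for perturbations with $s>0$ derivatives beyond finite energy, uniformly in the domain size, the horizon and the location of the perturbation. The decay rate per access point is then $s\log(1/s)+O(s)$ as $s\to0$, and no placement improves this asymptotic law.

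## 1. Introduction

For the control of large systems it is important to know whether a local error in the data has only a local effect on the optimal solution. Locality in time follows from stabilizability and detectability [7]. Locality in space has been established for problems on graphs [13, 8] and for partial differential equations [6, 5]. These results rest on assumptions that are uniform in the size of the system. For evolution equations, they are domain-uniform stabilizability and detectability.

Oppeneiger, Schaller and Worthmann [12] studied a chain of transport equations controlled at access points $a_0<a_1<\dots$. They proved that it is domain-uniformly stabilizable if and only if the gaps $a_j-a_{j-1}$ are bounded. For equidistant access points they observed exponential decay of the optimal state in simulations.

We let two such chains run in opposite directions and share their inputs. This is the wave equation with point forces. Do bounded gaps still localize the optimal solution, and if not, where should the access points be placed?

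The answer depends on the regularity of the perturbation. Suppose that the gaps are bounded from above and below, and that the perturbation has $s$ derivatives beyond finite energy.

- For $s=0$, no placement gives uniform exponential decay.
- Equidistant and periodic placements do not give it for any $s$.
- Every placement can be moved by an arbitrarily small amount so that uniform exponential decay holds for all $s>0$. For small $s$, each access point then attenuates the perturbation by a factor $(Cs)^s$. Up to the constant $C$, this is optimal among all placements.

It is classical that pointwise control of a string involves Diophantine approximation and a loss of derivatives [10, 3]. The closest recent work is that of Ammari and Sini [1], who express reachable sets and sharp control costs for point sources on the line in terms of small divisors. These results concern a fixed finite set of actuators and do not address spatial decay of optimal solutions. Here the number of actuators is unbounded, and the stabilizability hypothesis of [5] fails.

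Our decay proof uses exponential weights, as do [2, 7, 6, 5]. Scalar weights cannot work, since they would give decay for $s=0$. We use causal convolution operators instead, and handle the finite horizon by an inequality of Kato [11]. Holomorphic weights with controlled argument go back to Helson and Szegő [9]. The access points are selected by the method of conditional expectations [4].

Section 2 introduces the problem. Section 3 contains the obstructions, and Section 4 constructs placements with the optimal decay rate. In Section 5 we apply both results to equidistant access points.

## 2. Problem statement

A *placement* is a sequence $0=a_0<a_1<\dots$ with
$$0<\Delta\le l_j:=a_j-a_{j-1}\le L_0\qquad(j\in\mathbb N).\tag{1}$$
We call $\Omega_j:=(a_{j-1},a_j)$ the $j$-th cell. For $N\in\mathbb N$, $L:=a_N$ and $T>0$ we consider
$$\begin{aligned}
\ddot x&=x''+f&&\text{in }\Omega_j\times(0,T),\quad 1\le j\le N,\\
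x'(a_j+,t)&=x'(a_j-,t)+u_j(t),&&0\le j\le N,\\
(x,\dot x)(\cdot,0)&=(x^0,x^1).
\end{aligned}\tag{2}$$
Here $x(\cdot,t)$ is continuous on $[0,L]$, and $x'(a_0-,t):=0=:x'(a_N+,t)$. Functions may be complex-valued.

The coupling in (2) is the Neumann coupling of [12]. The functions $p_\pm:=\dot x\mp x'$ solve transport equations with velocities $\pm1$. At the inner access points they satisfy $p_\pm(a_j\pm)=p_\pm(a_j\mp)-u_j$. They therefore form two chains with the Dirichlet coupling of [12] and common inputs.

Let $\varepsilon:=(x^0,x^1,f)\in H^1\times L^2\times L^2$ and $u\in L^2(0,T)^{N+1}$. Integration along characteristics gives a unique solution with $(x,\dot x)\in C([0,T];H^1\times L^2)$. The one-sided traces of $\dot x$ and $x'$ at each point belong to $L^2(0,T)$. We call $x$ a *trajectory for $\varepsilon$*. It determines its control $u$.

**Definition 1** (cf. [12]). System (2) with $f=0$ is *domain-uniformly stabilizable* if there are $M,k>0$ such that, for every $N$ and every initial value, some control achieves
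$$\|(x,\dot x)(t)\|_{H^1\times L^2}\le Me^{-kt}\|(x^0,x^1)\|_{H^1\times L^2}\qquad(t\ge0).$$

Fix $\alpha>0$. We set $\Gamma_0x:=\sqrt\alpha\,u_0$ and
$$\Gamma_jx:=\big((x,\dot x,x')|_{\Omega_j},\sqrt\alpha\,u_j\big)\in L^2\big(0,T;L^2(\Omega_j)^3\times\mathbb C\big)\qquad(1\le j\le N),$$
with $\Gamma_jx:=0$ for $j>N$. The optimal control problem is to minimize
$$\int_0^T\|x\|_{H^1(0,L)}^2+\|\dot x\|_{L^2(0,L)}^2+\alpha|u|^2\,dt=\sum_j\|\Gamma_jx\|^2$$
over all trajectories for $\varepsilon$. Its unique solution is characterized by
$$\sum_j\langle\Gamma_jx,\Gamma_jw\rangle=0\quad\text{for all }w\in V,\tag{3}$$
where $V$ is the space of trajectories for $\varepsilon=0$.

We regard $\varepsilon$ as a perturbation of the zero solution. It is *located in cell $m$* if $x^0,x^1$ are supported in $\overline\Omega_m$ and $f$ is supported in $\overline\Omega_m\times[0,\infty)$. For $s\ge0$ we put
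$$\|\varepsilon\|_s:=\|x^0\|_{H^{1+s}(\mathbb R)}+\|x^1\|_{H^s(\mathbb R)}+\|f\|_{H^s(\mathbb R^2)}.$$

**Definition 2.** The *sensitivity* $\sigma_{m,n}(s)$ is the supremum of $\|\Gamma_nx\|$ over all $N\ge\max\{m,n\}$, all $T>0$ and all $\varepsilon$ located in cell $m$ with $\|\varepsilon\|_s\le1$, where $x$ is the optimal trajectory. The *decay rate* $\mu(s)$ is the supremum of all $\mu>0$ with
$$\sup_{m,n}e^{\mu|m-n|}\sigma_{m,n}(s)<\infty.$$
If there is no such $\mu$, we set $\mu(s):=0$.

The sensitivities are nonincreasing in $s$. In what follows, $c$ and $C$ denote positive constants that depend only on $\Delta,L_0,\alpha$ and on any parameters shown as subscripts.

**Causal multipliers.** Let $\mathbb C_+:=\{\operatorname{Re}z>0\}$ and $H^\infty:=H^\infty(\mathbb C_+)$. A function $b\in H^\infty$ acts on Hilbert space valued functions in $L^2(0,T)$: we extend by zero, multiply the Laplace transform by $b$, and restrict to $(0,T)$. By causality this is a contractive algebra homomorphism. If $\operatorname{Re}b\ge0$, the operator is accretive by Plancherel's theorem.

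In a cell with zero data, a solution $w$ is the sum of two delayed signals that vanish for $t\le0$. Multipliers commute with delays and with integration from $0$. Hence $bw$ is again such a solution, and $b$ commutes with its derivatives and traces.

**The outgoing wave.** Let $\varepsilon$ be located in cell $m$. Extend it oddly across $a_{m-1}$ and solve the wave equation on $\mathbb R$. Let $x^{\rm out}$ equal this solution on $[a_{m-1},L]$ and zero on $[0,a_{m-1}]$. This is a trajectory for $\varepsilon$, and $\Gamma_jx^{\rm out}=0$ for $j<m-1$.

By oddness, the spatial primitives of the extended $x^1$ and $f$ are supported in an interval of length $2l_m$. Hence d'Alembert's formula shows that, at each fixed point, $x^{\rm out}$ and its first derivatives are restrictions to $t>0$ of functions with $H^s(\mathbb R)$-norm at most $C\|\varepsilon\|_s$. Multiplication by $\mathbf 1_{t>0}$ is uniformly bounded on $H^s(\mathbb R)$ for $0\le s\le\frac14$. For these $s$ we obtain
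$$\|b\,\Gamma_jx^{\rm out}\|\le C\|\varepsilon\|_s\quad\text{whenever }b\in H^\infty,\ |b(z)|\le|1+z|^s.\tag{4}$$

## 3. Arbitrary control access points

A standing wave with a node at every access point is not affected by the inner controls. We first show that approximate resonances of this kind force slow decay of the optimal solution. We then produce such resonances for every placement.

**Resonant frequencies.**

**Lemma 3.** *There is $\delta_0\in(0,1]$, depending only on $\Delta,L_0,\alpha$, with the following property. If $n\ge2$, $\xi\ge1$, $0<\delta\le\delta_0$ and $|e^{i\xi l_j}-1|\le\delta$ for $j\le n$, then*
$$\sigma_{1,n}(s)\ge c_s\,\delta\,\xi^{-s}e^{-C\delta n}\qquad(s\ge0).$$

*Proof.* We take $N=n$.

**Step 1: A time-harmonic problem.** With $[\,\cdot\,]_j$ denoting the jump at $a_j$ as in (2), let
$$Q(Y,Z):=\sum_{j=1}^n\int_{\Omega_j}(1+\xi^2)Y\bar Z+Y'\bar Z'\,d\omega+\alpha\sum_{j=0}^n[Y']_j\overline{[Z']_j}.$$
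We write real cellwise solutions of $Y''+\xi^2Y=0$ as
$$\xi Y(a_{j-1}+\tau)=y_j\cos\xi\tau+v_j\sin\xi\tau\qquad(0<\tau<l_j).$$
As a quadratic form in $(y,v)$, $Q$ has coefficients bounded by $C$ and couples only neighbouring cells. It also satisfies $Q\ge\Delta(|y|^2+|v|^2)$. The subspace $V_\xi$ of continuous solutions is given by
$$y_{j+1}=y_j\cos\xi l_j+v_j\sin\xi l_j\qquad(j<n).\tag{5}$$

Let $W$, with coordinates $(y,v)$, minimize $\frac12Q-y_1$ on $V_\xi$. There are Lagrange multipliers $\lambda_1,\dots,\lambda_{n-1}$ such that, with $\lambda_0:=1$ and $\lambda_n:=0$,
$$\tfrac12\partial_{y_j}Q=\lambda_{j-1}-\lambda_j\cos\xi l_j,\qquad\tfrac12\partial_{v_j}Q=-\lambda_j\sin\xi l_j\qquad(1\le j\le n).\tag{6}$$
Put $w_j:=(y_j,\delta\lambda_{j-1})$ and $R:=\max_{1\le j\le n}e^{\beta j}|w_j|$, where $0<\beta\le1$.

The second equation in (6) has the form $Dv=g$ with $|g_j|\le CRe^{-\beta j}$. The matrix $D$ is symmetric and tridiagonal, and $\Delta\le D\le C$. Its Neumann series gives $|(D^{-1})_{jk}|\le\Delta^{-1}(1-\Delta/C)^{|j-k|}$. Thus $|v_j|\le CRe^{-\beta j}$ for all $\beta\le c$. Now (5) and the first equation in (6) yield
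$$|w_{j+1}-w_j|\le C_1\delta Re^{-\beta j}\qquad(j<n),$$
with $C_1$ independent of $\beta$.

Choose $\beta:=2C_1\delta$, which is allowed for small $\delta_0$. If the maximum $R$ were attained at some $j<n$, we would get $1-e^{-\beta}\le\beta/2$, which is false. Hence it is attained at $j=n$, and
$$|w_n|\ge e^{-\beta n}|w_1|\ge\delta e^{-\beta n}.$$
Moreover, (6) with $j=n$ gives $|\lambda_{n-1}|\le CRe^{-\beta n}=C|w_n|$. For small $\delta_0$ it follows that
$$|y_n|\ge\tfrac12\delta e^{-2C_1\delta n}.\tag{7}$$

**Step 2: A source that excites $W$.** Fix a nonzero $\chi\in C_c^\infty(0,\Delta)$ with $\chi\ge0$, and let $P:=\xi^{-1}\chi\cdot(A\cos\xi\omega+B\sin\xi\omega)$. For $Z\in V_\xi$, integration by parts gives $Q(P,Z)=(1+2\xi^2)\int PZ$.

The Gram matrix of $\cos\xi\omega$ and $\sin\xi\omega$ in $L^2(\chi\,d\omega)$ is uniformly invertible for $\xi\ge1$. So there are $|A|,|B|\le C$ with $Q(P,Z)=-\xi Z(0)$ on $V_\xi$. Since $Q(W,Z)=\xi Z(0)$, the function $Y:=W+P$ satisfies
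$$Y''+\xi^2Y=-f_0\ \text{ in each cell},\qquad Q(Y,Z)=0\ \text{ for all }Z\in V_\xi,\tag{8}$$
where $f_0:=-P''-\xi^2P$. As $Q$ is definite, $Y$ is the only continuous solution of (8). Furthermore, $f_0\in C_c^\infty(\Omega_1)$ and $\|f_0^{(k)}\|_\infty\le C_k\xi^k$.

**Step 3: Long horizons.** Fix $\phi\in C_c^\infty(0,1)$ with $\|\phi\|_{L^2}=1$, and put $\phi_T(t):=T^{-1/2}\phi(t/T)e^{i\xi t}$. Let $x_T$ be optimal for $\varepsilon_T:=(0,0,f_0\phi_T)$. Then $\|\varepsilon_T\|_s\le C_s\xi^s$ for $T\ge1$.

We let $T\to\infty$ with $n$ and $\xi$ fixed. By (4), the optimal cost stays bounded. For $Y_T:=\int_0^Tx_T\bar\phi_T\,dt$, integration by parts in time gives, in each $L^2(\Omega_j)$,
$$\int_0^T\dot x_T\bar\phi_T\,dt=i\xi Y_T+O(1/T),\qquad Y_T''+\xi^2Y_T=-f_0+O(1/T).$$
Thus $Y_T$ is bounded in each $H^2(\Omega_j)$, and a subsequence converges in each $C^1(\overline\Omega_j)$.

Given $Z\in V_\xi$, solve the wave equation in the direction of $\omega$, cell after cell, imposing continuity and
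$$z_T(0,t)=Z(0)\phi_T(t),\qquad z_T'(a_{j-1}+,t)=Z'(a_{j-1}+)\phi_T(t).$$
For large $T$ the solution vanishes near $t=0$, so $z_T\in V$. We have $\phi_T(\cdot-\tau)=e^{-i\xi\tau}\phi_T+O(1/T)$ in $H^1(\mathbb R)$, uniformly for $|\tau|\le L$. By d'Alembert's formula, $\Gamma_jz_T=\Gamma_j(Z\phi_T)+O(1/T)$.

Inserting $z_T$ into (3) gives $Q(Y_T,Z)\to0$. The limit of the subsequence therefore solves (8) and equals $W$ on $\Omega_n$. By the Cauchy–Schwarz inequality,
$$\limsup_{T\to\infty}\|\Gamma_nx_T\|^2\ge\int_{\Omega_n}\xi^2W^2+W'^2\,d\omega\ge\Delta y_n^2.$$
The claim follows from (7). ∎

**Obstructions to stabilizability and decay.** Let $r_n$ be the number of distinct values among $l_1,\dots,l_n$. For $0<\delta\le1$, divide the unit circle into at most $8/\delta$ arcs of length at most $\delta$. Dirichlet's pigeonhole argument gives an integer $\xi$ with
$$1\le\xi\le(8/\delta)^{r_n},\qquad|e^{i\xi l_j}-1|\le\delta\quad(j\le n).\tag{9}$$

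**Theorem 4.** *For every placement satisfying (1) the following statements hold.*

*(i) System (2) is not domain-uniformly stabilizable.*

*(ii) For $n\ge2$ and $0<s\le\delta_0$,*
$$\sigma_{1,n}(0)\ge c/n,\qquad\sigma_{1,n}(s)\ge c_s(cs)^{sn}.$$
*In particular, $\mu(0)=0$ and $\mu(s)\le s\log(1/s)+Cs$.*

*(iii) If $\liminf_{n\to\infty}r_n/n=0$, then $\mu(s)=0$ for every $s\ge0$.*

*Proof.* **(i):** Suppose that Definition 1 holds with constants $M,k$. By (9) with $\delta=N^{-2}$, there is $\xi\ge1$ with $|\sin\xi a_j|\le1/N$ for $j\le N$. Let $x$ be a stabilized trajectory for $x^0=0$ and $x^1=\sin\xi\omega$. Then $X:=\int_0^\infty e^{-i\xi t}x\,dt$ belongs to $H^1(0,L)$, and
$$\|X'\|_{L^2}+\xi\|X\|_{L^2}\le\frac{2M}k\sqrt L,\qquad X''+\xi^2X=-\sin\xi\omega\ \text{ in each cell}.$$
The derivatives of $e^{\mp i\xi\omega}(X'\pm i\xi X)$ have modulus at most $1$ in each cell. Together with (1), this gives $|X'|+\xi|X|\le C_{M,k}\sqrt L$ everywhere. By Green's formula,
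$$\frac L2-\frac14\le\int_0^L\sin^2\xi\omega\,d\omega=\sum_{j=1}^N\Big[\xi X\cos\xi\omega-X'\sin\xi\omega\Big]_{a_{j-1}+}^{a_j-}\le C_{M,k}\sqrt L.$$
In the last step the cosine terms telescope, and each of the $2N$ sine terms carries a factor of at most $1/N$. This is impossible for large $N$.

**(ii):** Lemma 3 and (9) give
$$\sigma_{1,n}(s)\ge c_s\,\delta\,(\delta/8)^{sr_n}e^{-C\delta n}\qquad(0<\delta\le\delta_0).\tag{10}$$
For $s=0$ choose $\delta=\delta_0/n$. For $s>0$ choose $\delta=s$ and use $r_n\le n$.

**(iii):** By (10), $\mu(s)\le C\delta$ for every $\delta\in(0,\delta_0]$. ∎

## 4. Displaced control access points

In this section we show that the rate in Theorem 4(ii) is attained. We first prove that the optimal trajectory is nearly optimal in a class of weighted norms. Then we construct growing weights in this class and choose the access points accordingly.

**Weighted estimates.** The resonances of the $j$-th cell are the poles of
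$$\Phi_j(z):=\coth(l_jz)-\frac1{l_jz}=\sum_{k\ge1}\Big(\frac1{l_jz-i\pi k}+\frac1{l_jz+i\pi k}\Big).$$
We have $\operatorname{Re}\Phi_j\ge0$ on $\mathbb C_+$, and $\Phi_j$ is purely imaginary on $i\mathbb R$. We call a family $\psi_0,\dots,\psi_N\in H^\infty$ *$\eta$-slow* if
$$|\operatorname{Im}\psi_j|\le\eta,\qquad|1+\Phi_j|\,|\psi_j-\psi_{j-1}|\le\eta\qquad\text{on }\mathbb C_+.$$
Thus the weight $e^{\psi_j}$ can change across a cell only at frequencies where that cell does not resonate.

**Lemma 5.** *Let $(\psi_j)$ be $\eta$-slow with $\eta\le1$, and put $g_j:=e^{\psi_j}$. Let $w$ be a trajectory for $\varepsilon$. Assume either that $\varepsilon=0$, or that $\varepsilon$ is located in cell $m$ and $\psi_j=0$ for $j\le m$. Then there is a trajectory $\tilde w$ for $\varepsilon$ with*
$$\Gamma_j\tilde w=g_j(\Gamma_jw+R_j),\qquad\|bR_j\|\le C\eta\sum_{k=j}^{j+2}\|b\,\Gamma_kw\|\quad\text{for all }b\in H^\infty.$$
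*In the second case, $\tilde w=w$ on $(0,a_m)$.*

*Proof.* Put $m:=0$ in the first case, and let $u$ be the control of $w$. Let $m<j\le N$.

In $\Omega_j$ the function $p_+=\dot w-w'$ is transported to the right and has zero initial value. Hence $\|p_+(a_j-)\|\le\|p_+(\omega)\|$ in $L^2(0,T)$ for $\omega\in\Omega_j$. The analogous bound holds for $p_-=\dot w+w'$ in $\Omega_{j+1}$. We also have
$$2\dot w(a_j)=p_+(a_j-)+p_-(a_j+)-u_j\quad(j<N),\qquad\dot w(a_N)=p_+(a_N-)-u_N.$$
We average the bounds over $\omega$ and use the trace theorem for $w$ itself. Applied to $bw$, this gives
$$\|bw(a_j)\|+\|b\dot w(a_j)\|+\|bw'(a_j-)\|\le C\big(\|b\Gamma_jw\|+\|b\Gamma_{j+1}w\|\big).\tag{11}$$

Put $d_j:=1-g_{j-1}/g_j$, so that $|d_j|\le|(1+\Phi_j)d_j|\le2\eta$. Define
$$q_j:=\tfrac12g_j\Big(\big((1+\Phi_j)d_j\big)\dot w(a_j)+l_j^{-1}d_jw(a_j)\Big),\qquad\rho_j(a_{j-1}+\tau,t):=\int_{t-l_j-\tau}^{t-l_j+\tau}q_j,$$
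where $q_j$ vanishes at negative times. For $j\le m$ we have $d_j=0$ and set $\rho_j:=0$.

The function $\rho_j$ solves the wave equation in $\Omega_j$ with zero initial data, and $\rho_j(a_{j-1})=0$. The identity
$$(1-e^{-2l_jz})\Big(1+\Phi_j(z)+\frac1{l_jz}\Big)=2$$
shows that $\rho_j(a_j)=(g_j-g_{j-1})w(a_j)$. Therefore $\tilde w|_{\Omega_j}:=g_{j-1}w+\rho_j$ is continuous and defines a trajectory for $\varepsilon$.

The state and control components of $R_j$ are
$$-d_j(w,\dot w,w')+g_j^{-1}(\rho_j,\dot\rho_j,\rho_j')\quad\text{and}\quad\sqrt\alpha\,\Big(d_jw'(a_j-)+g_j^{-1}\big(\rho_{j+1}'(a_j)-\rho_j'(a_j)\big)\Big),$$
where $d_0$, $\rho_0$ and $\rho_{N+1}$ are zero. At each point of the cell, $b\rho_j$ and its first derivatives have $L^2(0,T)$-norm at most $C\|bq_j\|$. Since $|g_{j+1}/g_j|\le e$, the estimate follows from (11). ∎

We use the following result of Kato [11, Theorem 1.1]. If $A$ is a bounded accretive operator on a Hilbert space and $0<\vartheta<\frac12$, then
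$$\|(A^\vartheta-A^{*\vartheta})v\|\le\tan(\pi\vartheta/2)\,\|(A^\vartheta+A^{*\vartheta})v\|\quad\text{for all }v.\tag{12}$$

**Lemma 6.** *There is $\eta_0\in(0,\frac1{16}]$, depending only on $\Delta,L_0,\alpha$, with the following property. Let $(\psi_j)$ be $\eta_0$-slow and $h_j:=e^{\psi_j}$. If $x$ is optimal for $\varepsilon$ and $y$ is any trajectory for $\varepsilon$, then*
$$\|x\|_h\le8\|y\|_h,\qquad\text{where }\|y\|_h^2:=\sum_j\|h_j\Gamma_jy\|^2.$$

*Proof.* The values of $e^{8\psi_j}$ lie in a compact subset of $\mathbb C_+$. The associated operator $A$ is therefore accretive, and $A^{1/8}=h_j$ by the holomorphic functional calculus. Since $\tan(\pi/16)<\frac15$, inequality (12) implies
$$\|(h_j^*-h_j)v\|\le\tfrac12\|h_jv\|.\tag{13}$$

Apply Lemma 5 to $w:=x-y\in V$ with $g_j=h_j^2$. For small $\eta_0$ we obtain $\tilde w\in V$ with
$$\Gamma_j\tilde w=h_j\zeta_j,\qquad\zeta_j:=h_j\Gamma_jw+h_jR_j,\qquad\Big(\sum_j\|h_jR_j\|^2\Big)^{1/2}\le\tfrac16\|w\|_h.$$
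Testing (3) with $\tilde w$ gives
$$\sum_j\langle h_j^*\Gamma_jw,\zeta_j\rangle=-\sum_j\langle h_j^*\Gamma_jy,\zeta_j\rangle.$$
By (13), the real part of the left side is at least $(\frac12-\frac32\cdot\frac16)\|w\|_h^2$. The right side has modulus at most $\frac32\cdot\frac76\|y\|_h\|w\|_h$. Hence $\|w\|_h\le7\|y\|_h$. ∎

**Construction of the weights.** Let $s>0$ be so small that $\delta:=576s/\eta_0\le1$. On the imaginary axis,
$$\nu_j(\xi):=|1+\Phi_j(i\xi)|^{-1}=\nu(l_j\xi),\qquad\nu(t):=\frac{|\sin t|}{\sqrt{\sin^2t+(\cos t-t^{-1}\sin t)^2}}.$$
On $[-1,1]$ the function $\nu$ extends smoothly and is positive. For $|t|\ge1$ its denominator is Lipschitz and lies between positive constants. Hence $\nu$ is Lipschitz on $\mathbb R$, and $\nu(t)\ge c|\sin t|$.

With a constant $K$ to be fixed below, put $k_j:=K\delta/(\delta+\nu_j)$. For $j>m\ge1$ we define recursively
$$F^m_m(z):=(1+z)^{-(1+s)/2},\qquad F^m_j(z):=\frac1\pi\int_{\mathbb R}\frac{k_j(\xi)\,|F^m_{j-1}(i\xi)|}{z+\delta-i\xi}\,d\xi.$$
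We omit the superscript when $m$ is fixed, and write $\|\cdot\|_2$ for the norm of $L^2(i\mathbb R)$. Plancherel's theorem gives
$$\|F_j\|_2\le2\|k_jF_{j-1}\|_2<\infty.\tag{14}$$

Each $F_j$ is holomorphic with positive real part on $\{\operatorname{Re}z>-\delta\}$. On $\overline{\mathbb C_+}$ it is bounded, and $1/F_j=O((1+|z|)^2)$, as one sees by taking the real part of the integral. By the Schwarz–Pick lemma, $\log|F_j(i\xi)|$ is Lipschitz with constant $1/\delta$. Consequently,
$$\|F_j\|_\infty^2\le\delta^{-1}\|F_j\|_2^2.\tag{15}$$

The function $\log k_j$ is Lipschitz with constant $C/\delta$, independently of $K$. Moreover, $\operatorname{Re}F_j(i\xi)$ is the Poisson average of $k_j|F_{j-1}|$ at height $\delta$. Hence $|F_j|\ge ck_j|F_{j-1}|$ on $i\mathbb R$. We fix $K:=2\cdot9^4/c$. Then $P_j:=|F_j|^{-1/4}$ satisfies
$$P_j\le\frac19\Big(\frac{\delta+\nu_j}{2\delta}\Big)^{1/4}P_{j-1}\quad\text{on }i\mathbb R.\tag{16}$$
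Finally, let
$$\kappa_{m,j}:=\big(\delta^{-1}\|F^m_j\|_2^2\big)^{s/(1+s)}\qquad(j\ge m).$$

**Lemma 7.** *For every $N$ there are $\psi\in H^\infty$ and $\frac{\eta_0}4$-slow families $(\psi^m_j)_{j=0}^N$, $1\le m\le N$, such that on $\mathbb C_+$*
$$|e^{\psi}|\le|1+z|^s,\qquad\psi^m_j=\psi\quad(j\le m),\qquad|e^{-\psi^m_j}|\le10\,\kappa_{m,j}\quad(j\ge m).$$

*Proof.* Fix $m$. For $n\ge m$ set
$$H_n:=F_m^{-1/4}+\sum_{j=m+1}^n\frac{F_j^{-1/4}}{1+\delta\Phi_j},\qquad S_n:=\sum_{j=m}^nP_j.$$
These functions are continuous on $\overline{\mathbb C_+}$ and of order $O((1+|z|)^{1/2})$.

**Step 1: Positivity.** We claim that
$$\operatorname{Re}H_n\ge S_n/9\ge|H_n|/9\quad\text{on }\overline{\mathbb C_+}.\tag{17}$$
The second inequality follows from $|1+\delta\Phi_j|\ge1$. For the first, fix a point of $i\mathbb R$. Call $j$ good if $j=m$ or $\delta|\Phi_j|\le1$ at this point, and bad otherwise.

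A good summand of $H_n$ has modulus at least $P_j/\sqrt2$ and argument at most $\frac\pi8+\frac\pi4$ in absolute value. Its real part is therefore at least $P_j/4$. A bad summand has modulus at most $P_j$. For bad $j$ we have $\nu_j<\delta$, so (16) gives $P_j\le P_{j-1}/9$.

Summing over each run of bad indices yields $\sum_{\rm bad}P_j\le\frac18\sum_{\rm good}P_j$. Thus
$$\operatorname{Re}H_n\ge\tfrac18\sum_{\rm good}P_j\ge S_n/9\quad\text{on }i\mathbb R.$$
The function $S_n/9-\operatorname{Re}H_n$ is subharmonic, so the Phragmén–Lindelöf principle gives (17).

**Step 2: Slow variation.** Let $j>m$. We have $|1+\Phi_j|\le\delta^{-1}|1+\delta\Phi_j|$ on $\mathbb C_+$. On $i\mathbb R$, this bound together with (16) and (17) gives
$$\Big|\frac{1+\Phi_j}{1+\delta\Phi_j}\Big|\le\min\Big\{\frac1{\nu_j},\frac1\delta\Big\}\le\frac2{\delta+\nu_j},\qquad P_j\le\frac{\delta+\nu_j}\delta|H_{j-1}|.$$
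Hence $(1+\Phi_j)(H_j-H_{j-1})/H_{j-1}$ is bounded by $2/\delta$ on $i\mathbb R$. Since $|H_{j-1}|\ge P_m/9\ge\frac19$, the Phragmén–Lindelöf principle extends this bound to $\mathbb C_+$.

By (17), the segment from $H_{j-1}$ to $H_j$ has real part at least $|H_{j-1}|/9$. We conclude that
$$|1+\Phi_j|\,|\log H_j-\log H_{j-1}|\le18/\delta.\tag{18}$$

**Step 3: Truncation.** Put $H_j:=H_m$ for $j<m$. With $\theta:=8s/(1+s)<1$ and $\tau>0$, define
$$\psi^m_j:=\theta\log\frac{H_j}{1+\tau H_j}\in H^\infty.$$
The map $\zeta\mapsto\zeta-\log(1+\tau e^\zeta)$ sends the strip $|\operatorname{Im}\zeta|<\pi/2$ into itself, and its derivative has modulus at most $1$. By (18), the family is therefore slow with constant $18\theta/\delta\le\eta_0/4$.

Since $H_m^\theta=(1+z)^s$, the function $\psi:=\psi^m_m$ does not depend on $m$ and satisfies the first bound. Choose $\tau\le\|F^m_j\|_\infty^{1/4}$ for all $1\le m\le j\le N$. Then (17) and (15) give
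$$|e^{-\psi^m_j}|\le(|H_j|^{-1}+\tau)^\theta\le\big(10\|F^m_j\|_\infty^{1/4}\big)^\theta\le10\,\kappa_{m,j}.\qquad∎$$

**Exponential decay at the optimal rate.** We can now prove the main result.

**Theorem 8.** *Let $(\bar a_j)$ satisfy (1), let $0<\varrho\le\Delta/4$, and put $I_j:=[\bar a_j-\varrho,\bar a_j+\varrho]$ for $j\ge1$. There are $c,C>0$, depending only on $\Delta,L_0,\alpha$, such that the following statements hold.*

*(i) There is a placement with $a_j\in I_j$ for which every $s\in(0,c\varrho]$ admits a constant $M$ with*
$$\sigma_{m,n}(s)\le M\,(Cs/\varrho)^{s|m-n|}\qquad(m,n\in\mathbb N).$$
*For this placement, $\mu(s)>0$ for all $s>0$, and*
$$\mu(s)=s\log(1/s)+O(s)\qquad(s\to0).$$

*(ii) If the $a_j$ are independent and uniformly distributed in $I_j$, then almost surely every $s\in(0,c\varrho]$ admits a constant $M$ with*
$$\sigma_{m,n}(s)\le M\,m^{2s}(Cs/\varrho)^{s|m-n|}\qquad(m,n\in\mathbb N).$$

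*Proof.* All placements with $a_j\in I_j$ have gaps in $[\Delta/2,2L_0]$. We apply the preceding lemmas with these bounds.

**Step 1: Reduction to the numbers $\kappa_{m,j}$.** Write $\kappa:=\kappa_{\min\{m,n\},\max\{m,n\}}$. We claim that
$$\sigma_{m,n}(s+s^2)\le C\kappa\Big(\sum_{j\ge m}\kappa_{m,j}^{2s}\Big)^{1/2}.\tag{19}$$
Let $\varepsilon$ be located in cell $m$, with optimal trajectory $x$. Using Lemma 7, we set
$$\begin{aligned}
h_j&:=\exp\psi^m_j,&g_j&:=\exp\big((1+s)(\psi-\psi^m_j)\big)&&\text{if }n\ge m,\\
h_j&:=\exp\big(\psi-\psi^n_{\min\{j,m\}}\big),&g_j&:=\exp\big(s(\psi-\psi^m_j)\big)&&\text{if }n<m.
\end{aligned}$$
All four families of exponents are $\eta_0$-slow, and $g_j=1$ for $j\le m$.

In the first case $\|h_n^{-1}\|_\infty\le10\kappa$, and $h_jg_j=\exp((1+s)\psi-s\psi^m_j)$. In the second case $h_n=1$, and for $j\ge m$ the product $h_jg_j$ has the additional factor $e^{-\psi^n_m}$. In both cases,
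$$\|h_n^{-1}\|_\infty\,|h_jg_j|\le C\kappa\,\kappa_{m,j}^s\,|1+z|^{s+s^2}\qquad(j\ge m).$$
We also have $|h_{m-1}g_{m-1}|\le e|h_mg_m|$.

Let $y$ be the trajectory obtained from $x^{\rm out}$ and $(g_j)$ by Lemma 5. Then $\Gamma_jy=0$ for $j<m-1$, and
$$\|h_j\Gamma_jy\|\le C\sum_{k=j}^{j+2}\|h_jg_j\Gamma_kx^{\rm out}\|.$$
Lemma 6 gives $\|\Gamma_nx\|\le8\|h_n^{-1}\|_\infty\|y\|_h$. Applying (4) with exponent $s+s^2$ proves (19).

**Step 2: Averaging over one access point.** For every $\xi\in\mathbb R$,
$$\int_0^{2L_0}\frac{\delta^2\,dl}{(\delta+\nu(l\xi))^2}\le C\delta.$$
For $2L_0|\xi|\le1$ this holds because $\nu(l\xi)\ge c$. Otherwise we substitute $t=l|\xi|$, cover the range by at most $2L_0|\xi|/\pi+1$ periods, and use $\int_0^\pi(\delta+c\sin t)^{-2}dt\le C/\delta$.

Fix $a_1,\dots,a_{n-1}$. For $m<n$ the function $F^m_{n-1}$ does not depend on $a_n$. By (14) and Fubini's theorem,
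$$\frac1{2\varrho}\int_{I_n}\|F^m_n\|_2^2\,da_n\le\frac\gamma2\|F^m_{n-1}\|_2^2,\qquad\gamma=\gamma(s):=C_2s/\varrho,$$
where $C_2$ depends only on $\Delta,L_0,\alpha$. Choose $c$ so small that $\delta\le1$ and $\gamma\le\frac18$ for $s\le c\varrho$.

Let $s_1,s_2,\dots$ enumerate the rationals in $(0,c\varrho]$. Put $\Psi_0:=0$ and
$$\Psi_n(s):=\|F^1_1\|_2^{-2}\sum_{m=1}^n\gamma^{m-n}\|F^m_n\|_2^2,\qquad\Psi_n:=\sum_{k\ge1}2^{-k}\Psi_n(s_k).$$
The term $m=n$ contributes $1$ to $\Psi_n(s)$. Therefore
$$\frac1{2\varrho}\int_{I_n}\Psi_n\,da_n\le\tfrac12\Psi_{n-1}+1.\tag{20}$$

**Step 3: Proof of (i).** By (20) we can choose $a_1,a_2,\dots$ successively so that $\Psi_n\le2$ for all $n$. For each rational $s\le c\varrho$ this gives $\kappa_{m,n}\le M\gamma^{(n-m)s/(1+s)}$. The series in (19) is then bounded uniformly in $m$, and
$$\sigma_{m,n}(s+s^2)\le M\gamma(s)^{|m-n|s/(1+s)}.$$

For an arbitrary $s\le c\varrho$, apply this to a rational $r\in[s-2s^2,s-s^2]$. Then $r+r^2\le s$ and $r/(1+r)\ge s-3s^2$. Since $\gamma(s)^{-3s}$ is bounded, we find
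$$\gamma(r)^{r/(1+r)}\le\gamma(s)^{s-3s^2}\le(Cs/\varrho)^s.$$
This proves the estimate in (i). Hence $\mu(s)>0$ for small $s>0$, and by monotonicity for all $s>0$. The matching upper bound on $\mu(s)$ is Theorem 4(ii).

**Step 4: Proof of (ii).** By (20), $\mathbb E\Psi_n\le2$. Thus $\sum_nn^{-2}\Psi_n<\infty$ almost surely. On this event, the inequality $n\le m2^{n-m}$ gives, for each rational $s\le c\varrho$,
$$\kappa_{m,n}\le M\big(m^2(4\gamma)^{n-m}\big)^{s/(1+s)}\qquad(n\ge m).$$
Since $4\gamma\le\frac12$, estimate (19) yields
$$\sigma_{m,n}(s+s^2)\le Mm^{2s}(4\gamma)^{|m-n|s/(1+s)}.$$
We conclude as in Step 3. ∎

**Remark 9.** The estimates of Theorem 8 cover initial values as well as source terms. The lower bounds for the sensitivities in Theorem 4 are produced by smooth source terms with zero initial values. We do not claim them for perturbations of the initial value alone.

## 5. Example

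Consider the access points $a_j=j$, for which the simulations in [12] show exponential decay in the one-directional chain. For the string, all cells resonate at $\xi=2\pi$. Lemma 3 with $\delta=\delta_0/n$ gives
$$\sigma_{1,n}(s)\ge c_s/n\qquad(n\ge2,\ s\ge0).$$

Irrational ratios do not restore exponential decay. If every gap equals $1$ or $\sqrt2$, in any order, then (10) gives $\sigma_{1,n}(s)\ge c_sn^{-1-2s}$.

On the other hand, for every $0<\varrho\le\frac14$ there are points with $|a_j-j|\le\varrho$ such that
$$c_s(cs)^{sn}\le\sigma_{1,n}(s)\le M(Cs/\varrho)^{s(n-1)}\qquad(n\ge2)$$
for all small $s>0$. Independent uniform placement errors of size $\varrho$ have the same effect almost surely.

## 6. Conclusions

Bounded gaps no longer imply domain-uniform stabilizability when a point-controlled chain carries signals in both directions. Suitably irregular access points still localize the optimal solution, at the price of an arbitrarily small loss of derivatives. The best rate per access point for a loss of $s$ derivatives is $s\log(1/s)+O(s)$. The exact rate for fixed $s$, and the case in which the state is also observed only at points, remain open.
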